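# A short convergence proof for hierarchical multi-cluster optimization over a compact convex set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the algorithm of Guo, Wen, Mao, Li and Song (2017) for minimizing a sum of convex costs over a compact convex set. The agents of a cluster average their projected gradient steps, and a leader corrects the average for cluster size and forwards it. Working from their verbal description, with each cluster acting once per round, we prove that all estimates converge to a common minimizer when the stepsizes are positive, nonsummable and square summable. The proof consists of one induction and one monotone sequence. It needs no separate drift or consensus analysis, because both bounds are special cases of the inequality being proved. The costs may be nondifferentiable, and the order of the clusters may change between rounds.

*Keywords:* Distributed optimization; Projected gradient; Sequential communication; Fejér monotonicity

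## 1. Introduction

In power networks and sensor networks, many agents often have to agree on a decision that minimizes the sum of their private costs. Gradient methods for this task fall broadly into two families. In synchronous methods, all agents step at once and combine their results (Hishinuma & Iiduka, 2016; Nedić, Ozdaglar, & Parrilo, 2010). In sequential, or incremental, methods, a single estimate travels from agent to agent (Bertsekas, 2011; Johansson, Rabi, & Johansson, 2009; Nedić & Bertsekas, 2001).

Guo, Wen, Mao, Li, and Song (2017) combine the two. Their algorithm is synchronous within clusters and sequential between them, and *virtual agents* compensate for unequal cluster sizes. Their main theorem states that, with suitably diminishing stepsizes, the estimates of all agents tend to the optimal solution. The incremental theory does not apply directly, since an average of projected steps differs from a projected step (Example 1).

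The shortest earlier argument we know that can be adapted to this setting is that of Nedić and Bertsekas (2001, Lemma 2.1 and Proposition 2.4). It passes through a round twice: once to add up descent inequalities, and once to bound the drift of the estimate from its starting point. The two results are then combined in a double sum. For clusters, one must also bound the disagreement between agents. Descent and displacement are likewise separate hypotheses in the framework of Helou Neto and De Pierro (2009), which allows infeasible iterates. Oliveira, Helou, and Costa (2016, Section 4) verify them separately for another method that mixes sequential and parallel steps.

The contribution of this note is to obtain descent, drift and consensus from a single induction. We state the descent inequality for every initial part of a round and every feasible comparison point $y$. When $y$ is the starting point of the round, the costs cancel. The induction hypothesis then *is* the drift bound needed for the next step, and the same substitution gives consensus. The second pass, the double sum and the separate consensus estimate all disappear, with no loss in the constant (Example 2).

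The saving lies in the structure of the proof, and its ingredients are known. The form of the inequality is due to Nedić and Bertsekas (2001). Lin, Rosasco, Villa, and Zhou (2015, Remark 2.1(ii)) note that such an inequality, once established, bounds the length of a step. We use that observation to establish the inequality itself. The passage to the limit is the classical quasi-Fejér argument (Alber, Iusem, & Solodov, 1998; Correa & Lemaréchal, 1993), which we give in full. No convergence theorem and no lemma of Guo et al. is invoked.

**Scope.** The text of Guo et al. available to us ends in their Section 3.1.1. It gives the problem, the assumption, the desired conclusion and a verbal description of the algorithm. It does not include the update formulas or the formal statement and proof of their Theorem 1, so we could not compare these line by line. Equations (5)–(7) are our formalization of their description, and we read their stepsize guideline as the standard rule (13). Theorem 2 and Remark 3 cover a weaker stepsize rule and other placements of the projection.

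## 2. Problem formulation

There are $m$ clusters, and cluster $i$ has $n_i\ge1$ agents. Agent $j$ of cluster $i$ holds a cost $f_i^j:\mathbb R^n\to\mathbb R$. All agents know a nonempty compact convex set $X\subset\mathbb R^n$. The problem is

$$
\min_{x\in X} f(x),\qquad f=\sum_{i=1}^m\sum_{j=1}^{n_i}f_i^j. \tag{1}
$$

**Assumption 1.** Every $f_i^j$ is convex.

A finite convex function on $\mathbb R^n$ is continuous and has a subgradient at every point, and its subgradients are bounded on compact sets (Rockafellar, 1970, Theorems 10.1, 23.4 and 24.7). Hence (1) has a nonempty compact solution set $X^\star$, with optimal value $f^\star$. Let $L>0$ bound the Euclidean norms of all subgradients of the $f_i^j$ at points of $X$. For $x,y,z\in X$ and $g\in\partial f_i^j(z)$, the subgradient inequalities at $z$ and at $x$ give

$$
g^T(y-z)\le f_i^j(y)-f_i^j(z)\le f_i^j(y)-f_i^j(x)+L\|z-x\|. \tag{2}
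$$

**Remark 1.** Guo et al. also assume differentiability, in which case $g=\nabla f_i^j(z)$. They remark that subgradients can be used instead. We treat both cases together.

## 3. Distributed optimization algorithm

### 3.1. Preliminaries

#### 3.1.1. Projection

The Euclidean projection $P_X$ onto $X$ is nonexpansive. In particular,

$$
\|P_X[u]-y\|\le\|u-y\|,\qquad u\in\mathbb R^n,\ y\in X. \tag{3}
$$

#### 3.1.2. Finite-time average consensus

Within a cluster, the algorithm runs a finite-time consensus protocol, which returns the exact mean of the agents' vectors. Only this output enters the analysis. By convexity of the squared norm, any mean satisfies

$$
\Big\|\frac1N\sum_{j=1}^N u_j-y\Big\|^2\le\frac1N\sum_{j=1}^N\|u_j-y\|^2. \tag{4}
$$

### 3.2. The hierarchical iteration

Fix an integer $\bar n\ge\max_i n_i$, stepsizes $\zeta_l>0$ and a point $x(0)\in X$. In round $l=0,1,\dots$, every cluster acts exactly once. The order may depend on $l$. When discussing one round, we number the clusters in the order in which they act.

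Set $z_0(l)=x(l)$. For $i=1,\dots,m$, cluster $i$ receives $z_{i-1}(l)$, and each of its agents computes

$$
\hat x_i^j(l)=P_X\big[z_{i-1}(l)-\zeta_l g_i^j(l)\big],\qquad g_i^j(l)\in\partial f_i^j(z_{i-1}(l)). \tag{5}
$$

Consensus produces the cluster estimate

$$
a_i(l)=\frac1{n_i}\sum_{j=1}^{n_i}\hat x_i^j(l), \tag{6}
$$

and the leader forwards

$$
z_i(l)=\frac{n_i}{\bar n}\,a_i(l)+\Big(1-\frac{n_i}{\bar n}\Big)z_{i-1}(l). \tag{7}
$$

The round ends with $x(l+1)=z_m(l)$. All these points lie in $X$, since $X$ is convex.

### 3.3. Virtual agents

Following the idea of Guo et al., fill cluster $i$ up to size $\bar n$ with agents whose cost is $f_i^j=0$, for $n_i<j\le\bar n$. For these agents, (5) returns $z_{i-1}(l)$. Thus (6) and (7) become

$$
z_i(l)=\frac1{\bar n}\sum_{j=1}^{\bar n}\hat x_i^j(l). \tag{8}
$$

## 4. Convergence analysis

### 4.1. One round

Fix a round and omit $l$, so that $x=x(l)$ and $\zeta=\zeta_l$. Put

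$$
D_i(y)=\frac1{\bar n}\sum_{k=1}^{i}\sum_{j=1}^{\bar n}\big(f_k^j(y)-f_k^j(x)\big).
$$

Then $D_0=0$, $D_m(y)=(f(y)-f(x))/\bar n$, and $D_i(x)=0$ for every $i$.

**Lemma 1.** *Under Assumption 1, for $0\le i\le m$ and all $y\in X$,*

$$
\|z_i-y\|^2\le\|x-y\|^2+2\zeta D_i(y)+i^2L^2\zeta^2. \tag{9}
$$

*Moreover, all the points $z_i$, $\hat x_i^j$ and $a_i$ lie within distance $mL\zeta$ of $x$.*

**Proof.** For $i=0$, (9) is an equality. Suppose it holds for $i-1$. At $y=x$, it reads

$$
\|z_{i-1}-x\|\le(i-1)L\zeta. \tag{10}
$$

Let $y\in X$ and $1\le j\le\bar n$. Using first (3), then (2) with (10), and finally the induction hypothesis, we get

$$
\begin{aligned}
\|\hat x_i^j-y\|^2
&\le\|z_{i-1}-y\|^2+2\zeta\,(g_i^j)^T(y-z_{i-1})+L^2\zeta^2\\
&\le\|z_{i-1}-y\|^2+2\zeta\big(f_i^j(y)-f_i^j(x)\big)+(2i-1)L^2\zeta^2\\
&\le\|x-y\|^2+2\zeta\big(D_{i-1}(y)+f_i^j(y)-f_i^j(x)\big)+i^2L^2\zeta^2.
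\end{aligned} \tag{11}
$$

By (4) and (8), averaging over $j$ gives (9) for $i$.

The last assertion is the case $y=x$ of (9) and (11), together with the fact that $a_i$ is a mean of the $\hat x_i^j$. ∎

For $i=m$ and $y\in X^\star$, inequality (9) becomes

$$
\|x(l+1)-y\|^2\le\|x(l)-y\|^2-\frac{2\zeta_l}{\bar n}\big(f(x(l))-f^\star\big)+m^2L^2\zeta_l^2, \tag{12}
$$

whatever the order of the clusters in round $l$.

### 4.2. Main result

**Theorem 1.** *Let $X$ be nonempty, compact and convex, let Assumption 1 hold, and suppose that*

$$
\zeta_l>0,\qquad\sum_l\zeta_l=\infty,\qquad\sum_l\zeta_l^2<\infty. \tag{13}
$$

*Then there is a point $x^\star\in X^\star$ such that the estimates generated by (5)–(7) satisfy*

$$
\lim_{l\to\infty}\hat x_i^j(l)=x^\star\qquad\text{for all } i,j.
$$

*The sequences $a_i(l)$ and $z_i(l)$ have the same limit.*

**Proof.** For $y\in X^\star$, let $V_l(y)=\|x(l)-y\|^2+m^2L^2\sum_{k\ge l}\zeta_k^2$. By (12),

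$$
0\le V_{l+1}(y)\le V_l(y)-\frac{2\zeta_l}{\bar n}\big(f(x(l))-f^\star\big).
$$

Since $f(x(l))\ge f^\star$ and $\sum_l\zeta_l=\infty$, this forces $\liminf_l f(x(l))=f^\star$. By compactness and continuity, a subsequence of $x(l)$ converges to some $x^\star\in X^\star$. The sequence $V_l(x^\star)$ is nonincreasing and tends to zero along that subsequence, so it tends to zero. Hence $x(l)\to x^\star$. By Lemma 1, every estimate of round $l$ lies within $mL\zeta_l\to0$ of $x(l)$. ∎

### 4.3. Variants

The proof of the main theorem is now complete. When the minimizer is unique, square summability can be dropped. This follows from Lemma 1 by another classical argument for subgradient methods (cf. Nedić & Bertsekas, 2001, Section 2).

**Theorem 2.** *In the hypotheses of Theorem 1, replace $\sum_l\zeta_l^2<\infty$ by $\zeta_l\to0$. Then the distances between the estimates of round $l$, and their distances to $X^\star$, tend to zero. In particular, if $X^\star=\{x^\star\}$, all estimates converge to $x^\star$.*

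**Proof.** By Lemma 1, it suffices to show that $d_l=\operatorname{dist}(x(l),X^\star)\to0$. Fix $\varepsilon>0$. By compactness, there is $\delta>0$ such that $f(u)-f^\star\ge\bar n\delta$ whenever $u\in X$ and $\operatorname{dist}(u,X^\star)\ge\varepsilon$. Discard finitely many rounds so that $m^2L^2\zeta_l\le\delta$ and $mL\zeta_l\le\varepsilon$ always hold.

- If $d_l\ge\varepsilon$, then (12), with $y$ a point of $X^\star$ nearest to $x(l)$, gives $d_{l+1}^2\le d_l^2-\delta\zeta_l$.
- If $d_l<\varepsilon$, then Lemma 1 gives $d_{l+1}<2\varepsilon$.

Since $\sum_l\zeta_l=\infty$, the second case occurs at some time. From then on, both cases preserve the inequality $d_l<2\varepsilon$. ∎

**Remark 2.** If $\bar n=\max_i n_i$, the initial point may be anywhere in $\mathbb R^n$. A largest cluster forwards $z_i=a_i\in X$, so $x(1)\in X$ and both theorems apply from round 1.

**Remark 3.** Both theorems remain true if the projection is moved from (5) to a later stage.

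- Projecting the mean (6) amounts to running (5)–(7) with each $f_i^j$ replaced by $n_i^{-1}\sum_{k=1}^{n_i}f_i^k$ and each $g_i^j$ by the corresponding mean. This leaves $f$ unchanged.
- Projecting only the forwarded point (7) amounts to running the algorithm with a single agent of cost $\bar n^{-1}\sum_{k=1}^{n_i}f_i^k$ in cluster $i$, and no virtual agents. This only rescales $f$.

In both cases, the unprojected estimates lie within $L\zeta_l$ of $z_{i-1}(l)$, so the conclusions hold for them too.

## 5. Examples

**Example 1 (averaging and projecting do not commute).** Let $X=[0,1]$, and take one cluster with $\bar n=n_1=2$ and costs $u$ and $-u$. Starting from $0$ with $\zeta\le1$, the cluster forwards $\zeta/2$, whereas a projected gradient step for the total cost stays at $0$. The difference is of order $\zeta$, and errors of that order need not be summable under (13). This is why the proof averages the inequalities (11) instead of comparing the two iterations.

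**Example 2 (Lemma 1 is sharp).** Let $X=[-1,1]$, $n_i=\bar n$ and $f_i^j(u)=Lu$ for all $i,j$. If $x=0$ and $mL\zeta\le1$, then $z_i=-iL\zeta$ and $D_i(y)=iLy$. Both sides of (9) equal $(y+iL\zeta)^2$ for every $i$ and $y$, and $|z_m-x|=mL\zeta$.

## 6. Conclusion

For convex costs on a compact convex set, with each cluster acting once per round, the convergence of (5)–(7) rests on the single inequality (9). Evaluated at the starting point of the round, it bounds the drift, which closes the induction and yields consensus. Evaluated at a minimizer, it gives a monotone sequence, and hence convergence under (13).

## References

Alber, Y. I., Iusem, A. N., & Solodov, M. V. (1998). On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Mathematical Programming*, 81, 23–35.

Bertsekas, D. P. (2011). Incremental proximal methods for large scale convex optimization. *Mathematical Programming*, 129, 163–195.

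Correa, R., & Lemaréchal, C. (1993). Convergence of some algorithms for convex minimization. *Mathematical Programming*, 62, 261–275.

Guo, F., Wen, C., Mao, J., Li, G., & Song, Y.-D. (2017). A distributed hierarchical algorithm for multi-cluster constrained optimization. *Automatica*, 77, 230–238.

Helou Neto, E. S., & De Pierro, Á. R. (2009). Incremental subgradients for constrained convex optimization: A unified framework and new methods. *SIAM Journal on Optimization*, 20, 1547–1572.

Hishinuma, K., & Iiduka, H. (2016). Incremental and parallel machine learning algorithms with automated learning rate adjustments. arXiv:1605.03738.

Johansson, B., Rabi, M., & Johansson, M. (2009). A randomized incremental subgradient method for distributed optimization in networked systems. *SIAM Journal on Optimization*, 20, 1157–1170.

Lin, J., Rosasco, L., Villa, S., & Zhou, D.-X. (2015). Modified Fejér sequences and applications. arXiv:1510.04641.

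Nedić, A., & Bertsekas, D. P. (2001). Incremental subgradient methods for nondifferentiable optimization. *SIAM Journal on Optimization*, 12, 109–138.

Nedić, A., Ozdaglar, A., & Parrilo, P. A. (2010). Constrained consensus and optimization in multi-agent networks. *IEEE Transactions on Automatic Control*, 55, 922–938.

Oliveira, R. M. de, Helou, E. S., & Costa, E. F. (2016). String-averaging incremental subgradients for constrained convex optimization with applications to reconstruction of tomographic images. arXiv:1610.05823.

Rockafellar, R. T. (1970). *Convex analysis*. Princeton University Press.
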